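# A Short Proof that Independence Relationships of Order Zero and One Determine a Simple Belief Network

Claude

*Autonomous unpublished manuscript*

A belief network is simple when the parents of each node are marginally independent of one another. De Campos and Huete proved that such a network can be recovered efficiently, up to isomorphism, from independence tests with at most one conditioning variable. We give a short, self-contained proof of their theorem. It rests on one observation about conditioning on a parent, which yields a symmetric criterion for adjacency and makes the analysis of cycles unnecessary. The resulting algorithm uses $O(n^3)$ tests, as the original does, and $O(n^3)$ further operations instead of $O(n^4)$. The same observation also proves the original algorithm correct.

## I. INTRODUCTION

A belief network describes the conditional independences among a set of variables by means of a directed acyclic graph (dag).[1] One way to learn the graph is to test independence statements and look for a dag that agrees with the answers. Tests with many conditioning variables are costly and unreliable, so it is useful to know which networks can be learned without them.

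Geiger, Paz, and Pearl[2] studied *simple graphs*, a class that contains the polytrees. They recovered a simple graph on $n$ nodes with tests of orders $0$ and $n-2$. De Campos and Huete[3] then showed that orders zero and one suffice, although separating two nodes of a simple graph may require arbitrarily many variables. Their main result has an algorithmic form: a polynomial algorithm, CH1, recovers the graph from these tests (Proposition 8 of Ref. 3). It also has a structural form: simple graphs that agree on these tests agree on every independence statement (Theorem 3 of Ref. 3). Their proof classifies trails and cycles, passes through three nested sets of candidate separating nodes, and determines the subgraphs in which false candidates occur. We know of no later proof.

Low-order independence has also been studied for general dags. Pearl and Wermuth[4] and Textor et al.[5] obtain information about ancestors by comparing, under inclusion, the sets of variables on which different nodes marginally depend (see also Ref. 6). We borrow this idea. Wienöbst and Liśkiewicz[7] and Kocaoglu[8] describe all the dags that share their independences up to a given order. In Ref. 7 an edge is discarded when each of its two directions is refuted, and our criterion has the same two-sided form. However, a rule that is valid for all dags must keep some edges that are absent from the simple graph, as an example in Section V shows.

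In this article we prove both forms of the theorem by a shorter route. Suppose that two nonadjacent nodes cannot be separated by at most one variable. We show that *any* common ancestor of the two exposes the missing edge, through a pattern of dependences that no true arc permits. The argument consists of Propositions 2–4 below, and no result of Ref. 3 is assumed.

Section II fixes the notation, and Section III recalls simple graphs. Section IV presents the adjacency criterion, from which Section V derives the algorithm and the theorem. Section VI, on which nothing else depends, shows that CH1 itself is correct. Section VII offers some final comments. The proofs are collected in the Appendix.

## II. PRELIMINARIES

All graphs have the same set $U$ of $n$ nodes. Every node counts as its own ancestor and its own descendant. A *trail* is a sequence of distinct nodes in which consecutive nodes are adjacent. A *head-to-head connection* is a pair of arcs $x\to z\leftarrow y$ with $x\ne y$, and $z$ is a *head-to-head node* of any trail or cycle that uses both arcs. A trail without head-to-head nodes is *active*. The *skeleton* of a dag is obtained by forgetting the directions of its arcs.

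**DEFINITION 1** (d-separation[1]). *A trail is opened by a set $Z$ if each of its head-to-head nodes is an ancestor of a member of $Z$, and none of its other nodes is in $Z$. For disjoint sets $X,Y,Z$, we write $I(X|Z|Y)$ if $Z$ opens no trail between $X$ and $Y$. The order of this statement is $|Z|$.*

A *dependency model* assigns a truth value to each statement $I(X|Z|Y)$, so every dag defines one. Two models, or dags, are *isomorphic* if they satisfy the same statements.

**DEFINITION 2.** *$N(x)$ is the set of nodes that have a common ancestor with $x$.*

Thus $x\in N(x)$, and $y\in N(x)$ is equivalent to $x\in N(y)$. An active trail has the form $x\leftarrow\cdots\leftarrow r\to\cdots\to y$, where $r$ may be an endpoint. Conversely, directed paths from a common ancestor to $x$ and to $y$ form an active trail when the ancestor and the paths are chosen to minimize the total length. The following facts are therefore immediate in any dag.

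- **(F1)** For $x\neq y$, we have $y\in N(x)$ if and only if an active trail joins $x$ and $y$, that is, $\neg I(x|\varnothing|y)$.
- **(F2)** If $x$ is an ancestor of $y$, then $N(x)\subseteq N(y)$.
- **(F3)** If $y\in N(x)\setminus\{x\}$ and $z$ is an ancestor of neither $x$ nor $y$, then $\neg I(x|z|y)$.

As in Ref. 3, we put

$$I_x^{0-1}=\{y\ne x \mid \neg I(x|\varnothing|y)\text{ and }\neg I(x|z|y)\text{ for all }z\in U\setminus\{x,y\}\}.$$

The relation $y\in I_x^{0-1}$ is symmetric, and it holds whenever $x$ and $y$ are adjacent.

## III. SIMPLE GRAPHS: DEFINITION AND A BASIC RESULT

**DEFINITION 3** (Simple Graph[2]). *A dag is simple if $q\notin N(p)$ whenever $p$ and $q$ are distinct parents of the same node.*

Since a node is its own ancestor, this also prevents one parent from being an ancestor of another. It is therefore the definition used in Ref. 3.

To pass from the skeleton to the whole model, we need an easy special case of the classical description of isomorphic dags.[9,10] Reference 3 quotes the corresponding fact as its Theorem 2. We include a proof for completeness.

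**PROPOSITION 1.** *Let $G$ be a simple graph, and let $G'$ be an orientation of its skeleton with the same head-to-head connections. Then $G'$ is a simple graph isomorphic to $G$.*

## IV. INDEPENDENCE AND ADJACENCY IN SIMPLE GRAPHS

Our starting point is that a nondescendant which still depends on $y$, once one parent of $y$ is known, must depend marginally on another parent. The proof adapts the familiar argument that the parents of a node separate it from its other nondescendants.

**PROPOSITION 2.** *Let $p\to y$ be an arc of a simple graph, and let $w\neq p$ be a node that is not a descendant of $y$. If $\neg I(w|p|y)$, then some parent of $y$ belongs to $N(w)\setminus N(p)$. In particular, $N(w)\subseteq N(p)$ implies $I(w|p|y)$.*

The only difficulty in finding the skeleton comes from nonadjacent pairs with $y\in I_x^{0-1}$. Proposition 2 tells us all we need about them. The next statement takes the place of their description by active cycles in Ref. 3.

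**PROPOSITION 3.** *Let $x,y$ be nonadjacent nodes of a simple graph, with $y\in I_x^{0-1}$. Then neither is an ancestor of the other, and $y$ has at least two parents in $N(x)$.*

Such pairs can be recognized by looking at one further node.

**DEFINITION 4** (Witness). *A node $w$ is a witness for the pair $x,y$ if*

$$N(w)\subsetneq N(x),\qquad N(w)\subsetneq N(y),\qquad \neg I(w|x|y),\qquad \neg I(w|y|x).$$

The strict inclusions ensure that $w\notin\{x,y\}$. By (F1), all four conditions are decided by tests of order zero and one.

**PROPOSITION 4.** *Two distinct nodes $x,y$ of a simple graph are adjacent if, and only if, $y\in I_x^{0-1}$ and the pair has no witness.*

## V. THE LEARNING ALGORITHM

Proposition 4 gives the skeleton directly. The edges are then directed as in Refs. 2 and 3.

**Recovery Algorithm: W**

1. Test $I(x|\varnothing|y)$ and $I(x|z|y)$ for all distinct nodes, and form the sets $N(x)$ and $I_x^{0-1}$.
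2. Join $x$ and $y$ whenever $y\in I_x^{0-1}$ and the pair has no witness.
3. Whenever $x$ and $y$ are distinct neighbors of $z$ and $I(x|\varnothing|y)$ holds, direct the two edges as $x\to z\leftarrow y$.
4. Complete the orientation in any way that creates no further head-to-head connection.

**PROPOSITION 5.** *Let $M$ be a dependency model isomorphic to a simple graph. Then step 4 can be carried out, and every possible output of Algorithm W is a simple graph isomorphic to $M$. The algorithm needs $O(n^3)$ tests, all of order zero or one, and $O(n^3)$ further operations.*

For example, take the simple graph with arcs $a\to x$, $a\to y$, $b\to x$, $b\to y$. Its only independence of order at most one is $I(a|\varnothing|b)$, so $y\in I_x^{0-1}$. Here $N(a)=\{a,x,y\}$ and $N(x)=N(y)=U$. Hence $a$ is a witness, and step 2 leaves $x$ and $y$ unjoined. Adding the arc $x\to y$ would change no statement of order zero or one, but the graph would no longer be simple. Any rule that discards this edge must therefore use simplicity.

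The structural form of the result follows from Proposition 5.

**THEOREM 1** (de Campos and Huete). *For simple graphs $G_1$ and $G_2$ on the same nodes, the following are equivalent:*

1. *$G_1$ and $G_2$ satisfy the same independence statements of every order, that is, they are isomorphic.*
2. *$G_1$ and $G_2$ satisfy the same statements $I(x|\varnothing|y)$ and $I(x|z|y)$, where $x,y,z$ are single nodes.*

## VI. CORRECTNESS OF THE ALGORITHM CH1

Proposition 8 of Ref. 3 is stated for the particular algorithm CH1. We now cover that statement too. CH1 is Algorithm W with a different step 2: it joins $x$ to $y\in I_x^{0-1}$ exactly when the set $\Omega_x(y)$ below is empty.

**DEFINITION 5** (Ref. 3). *Let $y\in I_x^{0-1}$.*

1. *$K_x(y)$ consists of the nodes $w\in I_x^{0-1}\setminus\{y\}$ with $\neg I(w|x|y)$.*
2. *$\Omega_x^*(y)$ consists of the nodes $w\in K_x(y)$ for which some other $w'\in K_x(y)$ satisfies $I(w|\varnothing|w')$ and $\neg I(w|y|w')$.*
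3. *$\Omega_x(y)$ is obtained from $\Omega_x^*(y)$ by deleting each $w$ for which some $\alpha\in I_y^{0-1}\cap N(w)$, different from $x$ and $w$, satisfies one of the following:*
   - *(a) $I(\alpha|\varnothing|x)$ and $\neg I(\alpha|y|x)$;*
   - *(b) $\neg I(\alpha|\varnothing|x)$, $I(\alpha|y|x)$, and $\neg I(\alpha|y|w)$.*

In our copy of Ref. 3 the definition reads $\alpha\in I_x^{0-1}$, which would make both (a) and (b) impossible. We use $I_y^{0-1}$, as the proof and the worked example there do.

**PROPOSITION 6.** *In a simple graph, let $y\in I_x^{0-1}$. Then $x$ and $y$ are adjacent if, and only if, $\Omega_x(y)=\varnothing$. Consequently, for any model isomorphic to a simple graph, CH1 returns a simple graph isomorphic to that model.*

The nodes that retain or delete a candidate in our proof are the ones chosen in Ref. 3. Propositions 2 and 3 let us find them without classifying subgraphs.

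## VII. CONCLUDING REMARKS

The recovery of simple graphs comes down to two facts. If $x\to y$ is an arc, then $x$ separates $y$ from every node $w$ with $N(w)\subsetneq N(x)$. If $x$ and $y$ are nonadjacent and no test of order zero or one separates them, then any common ancestor violates this rule for both directions of the edge.

Like the original theorem, our results assume exact answers to the tests and a model isomorphic to a simple graph. We have not treated the separate problem, considered in Section VI of Ref. 3, of deciding whether a model has this property. The example in Section V shows that tests of order zero and one cannot decide it.

## APPENDIX

Each result is restated here before its proof.

**PROPOSITION 1.** *Let $G$ be a simple graph, and let $G'$ be an orientation of its skeleton with the same head-to-head connections. Then $G'$ is a simple graph isomorphic to $G$.*

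*Proof.* A cycle of the skeleton is directed exactly when it has no head-to-head node, so $G'$ is acyclic.

Let $a\to c$ be an arc of a head-to-head connection, so that it lies in both graphs. A directed path $a\to c\to\cdots\to d$ in one graph has, in the other, the same first arc and no head-to-head node. It is therefore directed there too. Hence $c$ has the same descendants in both graphs, and every set $Z$ opens the same trails in both.

Finally, two parents of a node in $G'$ are also its parents in $G$. They are thus marginally independent, so $G'$ is simple by (F1). ■

**PROPOSITION 2.** *Let $p\to y$ be an arc of a simple graph, and let $w\neq p$ be a node that is not a descendant of $y$. If $\neg I(w|p|y)$, then some parent of $y$ belongs to $N(w)\setminus N(p)$. In particular, $N(w)\subseteq N(p)$ implies $I(w|p|y)$.*

*Proof.* Take a trail from $y$ to $w$ opened by $p$. Let $t$ be its first head-to-head node, or $t=w$ if it has none. Then $t$ is an ancestor of $p$ or equals $w$, so $t$ is not a descendant of $y$. The segment from $y$ to $t$ is active, so it must begin with an arc $y\leftarrow q$, and $q\in N(t)$.

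We have $q\neq p$, since otherwise $p$ would block the trail. By simplicity, $q\notin N(p)$. By (F2), $t$ is then not an ancestor of $p$. Hence $t=w$ and $q\in N(w)\setminus N(p)$. ■

**PROPOSITION 3.** *Let $x,y$ be nonadjacent nodes of a simple graph, with $y\in I_x^{0-1}$. Then neither is an ancestor of the other, and $y$ has at least two parents in $N(x)$.*

*Proof.* Every parent $p$ of $y$ satisfies $p\ne x$ and $\neg I(x|p|y)$. If $x$ were an ancestor of $y$, it would be an ancestor of such a $p$, and $N(x)\subseteq N(p)$ would contradict Proposition 2. By symmetry, $y$ is not an ancestor of $x$.

By (F1), $x$ and $y$ have a common ancestor. It is not $y$, so it is an ancestor of a parent $p$ of $y$, and $p\in N(x)$. Proposition 2, with $w=x$, gives a second parent in $N(x)$. ■

**PROPOSITION 4.** *Two distinct nodes $x,y$ of a simple graph are adjacent if, and only if, $y\in I_x^{0-1}$ and the pair has no witness.*

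*Proof.* Necessary condition: By symmetry, assume $x\to y$. Then $y\in I_x^{0-1}$. A node $w$ with $N(w)\subsetneq N(x)$ is not a descendant of $x$, by (F2), and hence is not a descendant of $y$. Proposition 2 gives $I(w|x|y)$, so $w$ is not a witness.

Sufficient condition: Suppose that $y\in I_x^{0-1}$ but that $x$ and $y$ are nonadjacent. Let $w$ be any common ancestor of them. By Proposition 3, $x$ is not an ancestor of $y$, and hence not of $w$. Likewise, $y$ is an ancestor of neither $x$ nor $w$. So (F3) gives $\neg I(w|x|y)$ and $\neg I(w|y|x)$.

As $w\ne y$, it is an ancestor of a parent $p$ of $y$. By Proposition 3, $y$ has another parent, which lies in $N(y)\setminus N(p)$ by simplicity. Thus $N(w)\subseteq N(p)\subsetneq N(y)$. By symmetry $N(w)\subsetneq N(x)$, so $w$ is a witness. ■

**PROPOSITION 5.** *Let $M$ be a dependency model isomorphic to a simple graph. Then step 4 can be carried out, and every possible output of Algorithm W is a simple graph isomorphic to $M$. The algorithm needs $O(n^3)$ tests, all of order zero or one, and $O(n^3)$ further operations.*

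*Proof.* Let $G$ be a simple graph isomorphic to $M$. By Proposition 4, step 2 finds its skeleton. Let $x,y$ be distinct neighbors of $z$. If $x\to z\leftarrow y$ in $G$, then $I(x|\varnothing|y)$ holds by simplicity. Otherwise the trail $x,z,y$ is active and $I(x|\varnothing|y)$ fails. So step 3 finds exactly the head-to-head connections of $G$. Hence $G$ is one valid completion in step 4, and Proposition 1 applies to every valid completion.

As to the cost, step 1 makes $O(n^3)$ tests. All inclusions among the sets $N(x)$ can be tabulated in $O(n^3)$ operations. After that, steps 2 and 3 take constant time for each triple of nodes.

The edges left for step 4 are the arcs of $G$ whose head has no other parent. They form a forest, because every cycle has a head-to-head node. In a tree of this forest with $k$ nodes, the $k-1$ arcs have distinct heads, none of which received an arrow in step 3. So at most one node of the tree did. Direct the tree away from that node, or from any node if there is none. This performs step 4 in linear time. ■

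**THEOREM 1.** *Two simple graphs on the same nodes are isomorphic if, and only if, they satisfy the same statements $I(x|\varnothing|y)$ and $I(x|z|y)$.*

*Proof.* Isomorphic graphs agree on these statements by definition. Conversely, graphs that agree on them give Algorithm W the same input. By Proposition 5, any output is isomorphic to both. ■

This completes the proof of the main theorem. The rest of the Appendix concerns only CH1. We first record a standard fact, whose sufficient condition is a case of Pearl's weak transitivity.[1]

**LEMMA 1.** *Let $u,v,y$ be distinct nodes of a dag, with $I(u|\varnothing|v)$. Then $\neg I(u|y|v)$ if, and only if, $u,v\in N(y)$.*

*Proof.* Necessary condition: A trail from $u$ to $v$ opened by $y$ is not active. Its first head-to-head node lies in $N(u)$ and is an ancestor of $y$, so $u\in N(y)$. The same applies to $v$.

Sufficient condition: Take active trails from $u$ to $y$ and from $v$ to $y$. Let $t$ be the first node of the former that lies on the latter. Since $u,v\in N(t)$ and $v\notin N(u)$, (F2) shows that $t$ is an ancestor of neither $u$ nor $v$. So $t$ is an ancestor of $y$, and both trails reach $t$ along arcs pointing into it. Their initial segments, joined at $t$, form a trail opened by $y$. ■

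**PROPOSITION 6.** *In a simple graph, let $y\in I_x^{0-1}$. Then $x$ and $y$ are adjacent if, and only if, $\Omega_x(y)=\varnothing$. Consequently, for any model isomorphic to a simple graph, CH1 returns a simple graph isomorphic to that model.*

*Proof.* Necessary condition: Let $w\in\Omega_x^*(y)$, with $w'$ as in Definition 5. By Lemma 1, $w,w'\in N(y)$. Since $w'\notin N(w)$, (F2) shows that $w$ is not a descendant of $y$. We find a parent $\alpha$ of $y$ that deletes $w$. Every parent of $y$ lies in $I_y^{0-1}$.

1. Suppose $x\to y$. Since $\neg I(w|x|y)$, Proposition 2 gives a parent $\alpha$ of $y$ in $N(w)\setminus N(x)$. It differs from $x$ and $w$, which lie in $N(x)$. The trail $\alpha\to y\leftarrow x$ is opened by $y$, so (a) holds.
2. Suppose $y\to x$. A common ancestor of $w$ and $y$ is not $y$, so it is an ancestor of a parent $\alpha$ of $y$. Then $\alpha\ne x$ and $\alpha\in N(w)\cap N(x)$. Since $N(\alpha)\subseteq N(y)$, Proposition 2 applied to $y\to x$ gives $I(\alpha|y|x)$. In particular $\alpha\neq w$, because $w\in I_x^{0-1}$. Now (F3) gives $\neg I(\alpha|y|w)$, so (b) holds.

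Sufficient condition: Suppose that $x$ and $y$ are nonadjacent. By Proposition 3, with the roles exchanged, $x$ has distinct parents $u,v\in N(y)$, and $x$ is an ancestor of none of $u,v,y$. So $u,v\in K_x(y)$ by (F3). Simplicity and Lemma 1 then give $u\in\Omega_x^*(y)$.

No $\alpha$ deletes $u$. Condition (a) fails because $N(u)\subseteq N(x)$. For (b), take any trail from $\alpha$ to $u$ opened by $y$. Stop it at $x$ if it visits $x$, and otherwise extend it by $u\to x$. The result is still opened by $y$. Thus $\neg I(\alpha|y|u)$ implies $\neg I(\alpha|y|x)$, and (b) fails. Hence $u\in\Omega_x(y)$.

It follows that CH1 finds the same skeleton as Algorithm W. Their remaining steps coincide, so Proposition 5 gives the last assertion. ■
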